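# Almost Sure Existence Theorems for Problems of Bolza without Convexity or Continuity in the State

Claude

*Autonomous unpublished manuscript*

We show that after an arbitrarily small Gaussian perturbation, the existence theory for problems of Bolza needs neither convexity in the velocity nor any continuity in the state. The Lagrangian is extended-real-valued, measurable, and lower semicontinuous in the velocity, and its Hamiltonian is bounded on bounded sets. The perturbation replaces $H(t,x,p)$ by $H(t,x+a(t),p+A(t)^Tp+b(t))$. If the velocity sets are locally uniformly bounded, $a,b,A$ may be independent Brownian motions. If the Lagrangian is finite, the same holds with $A=0$. For arbitrary velocity sets and growth of order $s>1$, fractional Brownian motions of index below $2(s-1)/(4s-1)$ serve. Almost surely, for all lower semicontinuous endpoint costs at once, every uniformly bounded minimizing sequence of a feasible problem has a subsequence converging strongly to a solution. Measurable, compact-valued differential inclusions of linear growth, so perturbed, have compact attainable sets and obey the bang-bang principle.

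The proof shows that minimizers of the convexified problem use only extreme velocities. No maximum principle is available for such data, so multipliers are constructed on short intervals by a fixed point argument.

## 1. Introduction

In the form given to it by Rockafellar [1], a problem of Bolza asks for an absolutely continuous arc $x:[0,1]\to R^n$ minimizing

$$\int_0^1 L(t,x(t),\dot x(t))\,dt+l(x(0),x(1)).$$

Both $L$ and $l$ take values in $R\cup\{+\infty\}$, so that control constraints and boundary conditions are included. The theorems of [1], like those of Tonelli, Filippov and Cesari (see [2]), ask three things of $L$: convexity in the velocity, lower semicontinuity in state and velocity, and a growth condition. The last is expressed through the Hamiltonian

$$H(t,y,q)=\sup_v\{q\cdot v-L(t,y,v)\}.$$

Without convexity, even $L=(v^2-1)^2+y^2$ with zero boundary values has no minimizer.

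Our aim is to remove both convexity and semicontinuity in the state, for almost every perturbation of a simple kind. Fix $h\in(0,\frac12]$. Let $a(t),b(t)$ be random vectors and $A(t)$ a random $n\times n$ matrix. Their entries are independent fractional Brownian motions of index $h$, multiplied respectively by constants $\sigma_a>0$, $\sigma_b>0$, $\sigma_A\ge0$, which may be as small as one likes. The index $h=\frac12$ gives Brownian motion.

A *pair* $(x,u)$ consists of an absolutely continuous $x$ and a summable $u$ with

$$\dot x=u+A(t)u\quad\text{almost everywhere}.$$

Problem $(P)$ is to minimize

$$\Psi(x,u)=\int_0^1[L(t,x+a,u)-b\cdot u]\,dt+l(x(0),x(1))$$

over the *admissible* pairs, those with $(t,x(t)+a(t))\in S$ for all $t$. It is a deterministic problem for each realization of the noise. Apart from the state constraint, its Hamiltonian is $H(t,x+a,p+A^Tp+b)$.

We assume throughout that $L$ is $\mathscr L\times\mathscr B$-measurable (Lebesgue in $t$, Borel in $(y,v)$) and lower semicontinuous in $v$, and that $H$ is finite and bounded on bounded sets. The set $S\subset[0,1]\times R^n$ is closed, with boundary of measure zero; it may be the whole space. We also assume one of the following.

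**(I)** The sets $\operatorname{dom}L(t,y,\cdot)$ are bounded, uniformly for bounded $(t,y)$, and $\sigma_A>0$.

**(II)** Each set $\operatorname{dom}L(t,y,\cdot)$ has an open convex hull (for instance, $L$ is finite), and $\sigma_A=0$.

**(III)** For some $s>1$, an inequality $L\ge C^{-1}|v|^s-C$ holds on each bounded set of $(t,y)$. Moreover $\sigma_A>0$ and $h<2(s-1)/(4s-1)$.

Case (I) contains the control systems with dynamics $f$, running cost $f_0$ and a compact control set, where $f,f_0$ are locally bounded, measurable in $(t,y)$ and continuous in the control. One takes $L=\min\{f_0\mid f=v\}$. Case (II) contains the classical calculus of variations. Case (III) allows velocity sets that are both unbounded and degenerate.

We prove that almost surely, for every lower semicontinuous $l$, a feasible problem $(P)$ has a solution as soon as it has a uniformly bounded minimizing sequence. The exceptional event depends on $L$ and $S$ but not on $l$. No controllability or normality is assumed. Unlike [1], we need a lower bound on $H$, which is why state constraints enter separately through $S$.

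The known existence theorems without convexity rest on special structure, such as linearity [3] or concavity [4, 5] in the state. There are also results of Baire category type [6, 7, 8]. These perturb the integrand nonlinearly, keep continuity or semicontinuity in the state, and treat the boundary data as fixed or as part of the generic datum. For nondegenerate diffusions, optimal adapted policies exist without convexity [9], but that concerns an expected cost. In pathwise control [10], existence has been obtained among relaxed controls [11].

We use two earlier ideas. The first is that an irregular covector selects extreme points. It appears in Bressan [12] and Bressan and Staicu [13], for Cauchy problems with continuous multifunctions. The second is Davie's discovery [14] that a Brownian shift averages measurable functions, uniformly over a class of arcs; see [15] for fractional noise. Propositions 2 and 3 are versions of his estimates, and their proofs follow the time reversal and chaining method of Shaposhnikov [16].

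The new result is the Extremality Theorem of Section 4, together with the estimates of Section 3 on which it rests. Displacing an arc by $\delta$ changes the averaged Hamiltonian by about $\delta^{1-h}$, while a chattering arc forgoes a gain of about $\delta^h$. For Brownian motion these are of the same order, so no logarithmic factor may be lost.

## 2. Semicontinuity of the Relaxed Functional

Adding a constant to $a$ merely translates the arcs, and this leaves our theorems unchanged. In the proofs we therefore add to $a$ an independent standard Gaussian vector. Then $a(t)$ has a density bounded by $1$. In the next three propositions, $C$ denotes constants depending only on $n,h,\sigma_a$.

**Proposition 1.** *There is $c_0>0$ such that for each $\delta\in(0,1]$ the process $a$ has the law of $X+Y$, where $X,Y$ are independent and continuous, and $X$ is the stationary solution of*

$$dX=-\delta^{-1}X\,dt+\sigma\,dW,\qquad \sigma^2=c_0\delta^{2h-1}.$$

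*Proof.* Take $n=1$. The increments of $a$ have spectral density $c_1|\omega|^{-1-2h}$, and those of $X$ have density $\sigma^2/[2\pi(\omega^2+\delta^{-2})]$. We have $|\omega|^{1+2h}\le\delta^{1-2h}(\omega^2+\delta^{-2})$ and $\operatorname{Var}X(0)\le c_0/2$. Hence

$$\operatorname{Var}\sum\lambda_iX(t_i)\le\frac{c_0}{\pi c_1}\operatorname{Var}\sum\lambda_i[a(t_i)-a(0)]+c_0\Big(\sum\lambda_i\Big)^2\le\operatorname{Var}\sum\lambda_ia(t_i)$$

for $c_0=\min\{1,\pi c_1\}$. The difference of the two covariances is thus the covariance of a Gaussian process $Y$, which is continuous by Kolmogorov's criterion. ∎

Let $J\subset[0,1]$ be an interval of length $\Delta=N\delta$, with $N\ge1$. Put

$$\|z\|=\Big(\frac1\Delta\int_J|z|^4dt\Big)^{1/4},\qquad Z_g(z)=\int_Jg(t,z(t)+a(t))\,dt.$$

We need the following consequence of the entropy bound for monotone functions [17, Theorem 2.7.5]. Here var denotes total variation.

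**(E)** The class of $z:J\to R^n$ with $|z|\le B$ and $\operatorname{var}z\le B$ contains, for each $\lambda>0$, a $\lambda$-net for $\|\cdot\|$ with at most $\exp(CB/\lambda)$ elements.

For $y\in R^n$ and $V\ge1$, let $\mathscr X(J,y,V)$ be the convex class of all $z$ with $|z-y|\le V\Delta$ and $\operatorname{var}z\le V\Delta$.

**Proposition 2.** *Let $\mathscr X=\mathscr X(J,y,V)$ and $\theta>0$. Let $\mathscr G$ consist of at most $e^{VN}$ Borel functions $g$ with $|g|\le\rho$, where $\rho$ is bounded and Borel. Outside an event of probability at most $Ce^{-N}$ the following is true. If $\|\rho(\cdot,z+a)\|\le\theta$ for all $z\in\mathscr X$, then*

$$|Z_g(z)-Z_g(z')|\le C\theta V^{1/2}\Delta\delta^{1-h}(1+\|z-z'\|/\delta)$$

*for all $g\in\mathscr G$ and $z,z'\in\mathscr X$.*

*Proof.* Write $a=X+Y$ and condition on $Y$. For fixed $g,z,z'$, put $w=z-z'$ and

$$G(t,y)=w(t)\int_0^1g\big(t,y+Y(t)+z'(t)+\tau w(t)\big)\,d\tau.$$

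The distributional divergence of $G$ in $y$ is the bounded function $g(t,y+Y+z)-g(t,y+Y+z')$. We claim that

$$Z_g(z)-Z_g(z')=\int_J\operatorname{div}G(t,X)\,dt=-\frac{M+\hat M}{\sigma}+\frac2{\sigma^2\delta}\int_JG(t,X)\cdot X\,dt.\tag{1}$$

Here $M=\int_JG(t,X)\cdot dW$, and $\hat M$ is the corresponding Itô integral for the time reversal of $X$, which has the same law as $X$.

For smooth $G$, formula (1) says that the backward and forward integrals of $G(t,X)$ against $X$ differ by the covariation $\sigma^2\int_J\operatorname{div}G\,dt$; see [18]. In general, mollify $G$ in $(t,y)$. Then $G$ and its divergence are approximated boundedly and almost everywhere. Since $X(t)$ has a density, every term converges in probability.

Both $M$ and $\hat M$ have quadratic variation $Q=\int_J|G(t,X)|^2dt$. When the hypothesis on $\rho$ holds, Hölder's inequality gives $Q\le\Delta\theta^2\|w\|^2$.

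The covariance operator of $X$ in $L^2(J)$ has trace $n\Delta\sigma^2\delta/2$ and norm at most $\sigma^2\delta^2$. By Gaussian concentration, $\int_J|X|^2dt\le C\Delta\sigma^2\delta$ outside an event of probability $e^{-N}$. Discard that event. By (1) and the exponential martingale inequality, for $\lambda\ge N^{1/2}$ the hypothesis on $\rho$ implies

$$|Z_g(z)-Z_g(z')|\le C\lambda\sigma^{-1}\theta\Delta^{1/2}\|z-z'\|,\tag{2}$$

except with probability $4e^{-\lambda^2/2}$.

For each $j\ge0$ choose by (E) a $2^{-j}\delta$-net of $\mathscr X$ with at most $\exp(C2^jVN)$ elements. Apply (2) to all $g\in\mathscr G$ and all $z,z'$ from the nets of levels $j$ and $j+1$, with $\lambda^2$ a large constant multiple of $2^jVN$. The exceptional probabilities sum to at most $Ce^{-N}$.

Suppose $Z_g$ is continuous on $\mathscr X$ and $\|z-z'\|\le\delta$. Approximating $z$ and $z'$ successively in these nets, we obtain

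$$|Z_g(z)-Z_g(z')|\le C\sigma^{-1}\theta\Delta^{1/2}\sum_j(2^jVN)^{1/2}2^{-j}\delta\le C\theta V^{1/2}\Delta\delta^{1-h}.$$

For general $z,z'$, subdivide the segment joining them.

This proves the proposition for continuous $g$, the only case used in the next proof. The next proposition shows that $Z_g$ is almost surely continuous for every bounded Borel $g$, and so completes this one. ∎

**Proposition 3.** *Let $\mathscr N\subset[0,1]\times R^n$ be a null set, and let $f$ be a Borel map of $[0,1]\times R^n$ into a Polish space. Almost surely:*

(a) *every $z$ of bounded variation has $(t,z(t)+a(t))\notin\mathscr N$ for almost all $t$;*

(b) *whenever $z_k\to z$ in measure, with uniformly bounded values and variations, $f(\cdot,z_k+a)\to f(\cdot,z+a)$ in measure.*

*Proof.* It suffices to treat $\mathscr X=\mathscr X([0,1],0,V)$ for each integer $V$. Let $U$ be open, and let $g$ be continuous with $0\le g\le1_U$. For fixed $z$, the expectation of $Z_g(z)$ is at most the measure $|U|$. Use Proposition 2 with $\delta=1/N$ and $\rho=\theta=1$, and Markov's inequality on a $\delta$-net. This gives

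$$P\Big\{\sup_{\mathscr X}Z_g>(2CV^{1/2}+1)\delta^{1-h}\Big\}\le Ce^{-N}+e^{CVN}\delta^{h-1}|U|.$$

By monotone convergence the same holds for $g=1_U$.

Consequently, if open sets $U_j$ have measures tending to zero fast enough, then almost surely the time spent in $U_j$ by $(t,z+a)$ tends to zero uniformly in $z\in\mathscr X$. By Lusin's theorem we can choose such sets with $U_j\supset\mathscr N$ and with $f$ continuous relative to the complement of $U_j$. Both assertions follow. ∎

By the measurable projection theorem and continuity in $q$, the Hamiltonian agrees with a Borel function outside a Borel null set of points $(t,y)$. On that set redefine $L$ as $|v|^2$ in case (II), and as the indicator of $v=0$ otherwise. By (a), this almost surely changes none of our functionals. Thus we may assume that $H$ is Borel.

The *relaxed Lagrangian* and the *relaxed action* are

$$\Lambda(t,y,v)=\sup_q\{q\cdot v-H(t,y,q)\},\qquad I_J(x,u)=\int_J[\Lambda(t,x+a,u)-b\cdot u]\,dt.$$

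For every $\lambda$ and every bounded set of $(t,y)$, there is a constant $C_\lambda$ with

$$L\ge\Lambda\ge\lambda|v|-C_\lambda.\tag{3}$$

Call a pair of finite relaxed action *extreme* if for almost every $t$ there is no $w\ne0$ satisfying

$$\Lambda(t,x+a,u+w)+\Lambda(t,x+a,u-w)=2\Lambda(t,x+a,u).\tag{4}$$

For a proper, lower semicontinuous function of superlinear growth, the convex hull of the epigraph is closed [19, Corollary 3.47]. Hence the extreme points of the epigraph of $\Lambda(t,y,\cdot)$ lie in the epigraph of $L(t,y,\cdot)$. It follows that

$$L(t,x+a,u)=\Lambda(t,x+a,u)\quad\text{almost everywhere along an extreme pair.}\tag{5}$$

The last assertion of the next theorem adapts a principle of Visintin [20].

**Semicontinuity Theorem.** *Almost surely the following holds on every compact interval $J\subset[0,1]$. Let $(x_k,u_k)$ be pairs with $\max|x_k|$ and $I_J(x_k,u_k)$ bounded above. Along a subsequence, $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^1$, where $(x,u)$ is a pair and*

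$$I_J(x,u)\le\liminf I_J(x_k,u_k).$$

*If $(x,u)$ is extreme and $I_J(x_k,u_k)\to I_J(x,u)$, then $u_k\to u$ strongly in $L^1$ along this subsequence.*

*Proof.* By (3), the $u_k$ are uniformly integrable. Pass to a subsequence that converges as stated and generates a Young measure $\mu_t$. Its barycenter is $u(t)$.

Let $(q_i)$ be dense in $R^n$. By Proposition 3, $H(\cdot,x_k+a,q_i)\to H(\cdot,x+a,q_i)$ in $L^1$. So for every $j$,

$$\liminf\int_J\Lambda(t,x_k+a,u_k)\,dt\ge\int_J\int\max_{i\le j}\{q_i\cdot v-H(t,x+a,q_i)\}\,d\mu_t\,dt.$$

As $j\to\infty$, the right side increases to $\int_J\int\Lambda(t,x+a,v)\,d\mu_t\,dt$. Jensen's inequality now gives the first assertion.

If the actions converge to $I_J(x,u)$, Jensen's inequality is an equality for almost every $t$. Where $\mu_t$ is not a point mass, split it into two parts with distinct barycenters. Then $\Lambda(t,x+a,\cdot)$ is affine on a segment having $u(t)$ inside it, so (4) holds with some $w\ne0$. For an extreme pair, $\mu_t$ is therefore a point mass almost everywhere. Then $u_k\to u$ in measure, and hence in $L^1$. ∎

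## 3. Estimates on Short Intervals

Write $\langle q\rangle=1+|q|$. Fix an integer $m$, and define truncated Hamiltonians by

$$H_k(t,y,q)=\inf_{q'}\{H(t,y,q')+k|q-q'|\}=\max_{|v|\le k}\{q\cdot v-\Lambda(t,y,v)\}$$

for $|y|\le m$, and by $H_k=0$ for $|y|>m$. The subgradients of $H$ in $q$ are bounded on bounded sets. Hence for all integers $k$ from some $k(m)$ on, the two formulas agree and $|H_k|\le k\langle q\rangle$.

The function $H_k$ is Borel, convex and $k$-Lipschitz in $q$, and nondecreasing in $k$. For $|y|\le m$, it agrees with $H$ on any given bounded set of $q$ once $k$ is large. In case (I) it agrees with $H$ for all $q$ once $k$ is large.

Let $H_k^i$ be the standard mollification of $H_k$ in $y$ at scale $1/i$, and put

$$\rho_i(t,y)=\sup_q|H_k(t,y,q)-H_k^i(t,y,q)|/\langle q\rangle\le2k.$$

By convexity and Dini's theorem, $H_k(t,y,q)/\langle q\rangle$ extends continuously in $q$ to the radial compactification of $R^n$. It is thus a bounded measurable function of $(t,y)$ with values in a separable Banach space. Lebesgue's differentiation theorem gives

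$$\rho_i\to0\quad\text{almost everywhere}.\tag{6}$$

For integers $N\ge2$ we use the scales

$$\delta=N^{-2/h},\qquad\Delta=N\delta,\qquad\text{so that}\quad\delta^{1-h}\le\delta^h=N^{-2}.$$

A *block* is an interval $[j\Delta,(j+1)\Delta]\subset[0,1]$, with $j$ an integer. Let $R=N^3$ in cases (I) and (III), and let $R$ be a fixed positive integer in case (II). Given $\varepsilon\in(0,1)$, a *multiplier* on a block $J$ is a couple $(c,\psi)$ with $c\in R^n$, $\psi:J\to R^n$ and

$$|c|\le R,\qquad|\psi|\le\varepsilon/N,\qquad\operatorname{var}\psi\le\varepsilon/N.$$

With it we associate the functions

$$p=c+\langle c\rangle\psi,\qquad q=p+A^Tp+b.$$

In case (III), the restriction on $h$ lets us fix $\gamma$ with

$$\frac2{s-1}<\gamma<\frac23\Big(\frac2h-4\Big).\tag{7}$$

Put $k'=\lceil N^\gamma\rceil$ in that case, and $k'=k$ in the other two. Finally, with $e_1,\dots,e_n$ the coordinate vectors, let

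$$D_rf(q)=\sum_{j=1}^n[f(q+re_j)+f(q-re_j)-2f(q)].$$

**Proposition 4.** *Fix positive integers $m$, $k\ge k(m)$ and $V$, a number $\eta\in(0,1)$, and in case (II) the integer $R$. There are $\varepsilon,\theta\in(0,1)$ such that the following holds almost surely on the event $\{\max|b|\le m,\ \max|A|\le m\}$, for each $i$ and all sufficiently large $N$.*

*Let $J$ be any block, $(c,\psi)$ any multiplier, and $x$ any function on $J$ with*

$$|x|\le m,\qquad\operatorname{var}x\le V\Delta,\qquad\|\rho_i(\cdot,x+a)\|\le\theta.$$

(a) *If $z$ agrees with $x$ at the left end of $J$ and $\operatorname{var}z\le Vk'\Delta$, then*

$$\Big|\int_J[H_{k'}(t,z+a,q)-H_{k'}(t,x+a,q)]\,dt\Big|\le\varepsilon\langle c\rangle\Big(\frac\Delta{N^2}+\frac{\|z-x\|}N\Big).$$

(b) *There is $r>0$ such that*

$$\varepsilon\langle c\rangle N^{-2}\le\eta r,\qquad\int_JD_rH_k(t,x+a,q)\,dt\le\eta r\Delta.$$

*Proof.* All the exceptional events below have probabilities summable in $N$, and we apply the Borel–Cantelli lemma without further comment.

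*Step 1: nets.* Let $\tilde c$ range over a $\delta$-net of the ball $|c|\le R$. Let $\tilde\psi$ range over a net of mesh $\varepsilon N^{-2}/[16k(1+m)]$ in the class of functions $\psi$. By (E), for large $N$ there are at most $e^{C_1kN}$ couples $(\tilde c,\tilde\psi)$, where **$C_1$ does not depend on $\varepsilon$ or $k$**. For large $N$, each multiplier has an approximant in this net with

$$\tfrac12\langle c\rangle\le\langle\tilde c\rangle\le2\langle c\rangle,\qquad k\int_J|q-\tilde q|\,dt\le\tfrac18\varepsilon\langle c\rangle\Delta N^{-2}.\tag{8}$$

Put $V'=(V+C_1)k+2n+1$, and let $y$ range over a $\Delta$-net of the ball of radius $m$. The number of classes $\mathscr X=\mathscr X(J,y,V')$ is polynomial in $N$. One of them contains $x$, together with every $z$ that starts at the same point and has variation at most $Vk\Delta$.

*Step 2: second differences.* Let $\kappa\in(0,1)$, to be chosen, and put $r=\kappa\langle\tilde c\rangle N^{-2}$. Fix $\mathscr X$, a couple $(\tilde c,\tilde\psi)$, and a point $\tilde z$ of a $\delta$-net of $\mathscr X$. There are at most $e^{C_2N}$ such choices, with $C_2$ independent of $\varepsilon$ and $\kappa$.

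Divide $J$ into $N$ intervals $[t_j,t_j+\delta]$, and set

$$\xi_j=\frac1{2nkr\delta}\int_{t_j}^{t_j+\delta}D_rH_k(t,\tilde z+a,\tilde q)\,dt\in[0,1].$$

Use the moving average representation [21] of $b$ and $A$. Conditionally on $a$ and on the driving noise up to $t_j$, the vector $\tilde q(t)$ is Gaussian with covariance $\tau(t)^2$ times the identity, where

$$\tau(t)^2=\text{const}\cdot(\sigma_b^2+\sigma_A^2|\tilde p(t)|^2)(t-t_j)^{2h}.$$

Thus $\tau(t)\ge\nu\langle\tilde c\rangle(t-t_j)^h$ for some $\nu>0$ independent of $N,\varepsilon,\kappa$. In cases (I) and (III) this holds because $\sigma_A>0$ and $\langle\tilde p\rangle\ge\langle\tilde c\rangle/2$. In case (II) it holds because $R$ is fixed.

The convolution of a $k$-Lipschitz function with this Gaussian has second derivatives at most $k/\tau(t)$. So the conditional expectation of $D_rH_k$ is at most $nkr^2/\tau(t)$, and that of $\xi_j$ is at most $\kappa/\nu$.

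If $\lambda>0$ and $\kappa\le\nu e^{-\lambda}$, the conditional expectation of $e^{\lambda\xi_j}$ is at most $2$. Therefore

$$P\Big\{\sum_j\xi_j>\frac{\eta N}{4nk}\Big\}\le2^N\exp\Big(-\frac{\lambda\eta N}{4nk}\Big).$$

Choose $\lambda$ to make this at most $e^{-(C_2+1)N}$. Then choose $\kappa$ accordingly, and put $\varepsilon=\eta\kappa/(6n)$. For large $N$ and all the choices above,

$$\int_JD_rH_k(t,\tilde z+a,\tilde q)\,dt\le\tfrac12\eta r\Delta.\tag{9}$$

*Step 3: dependence on the arc.* Apply Proposition 2 to the single function $\rho_i^4$, with a constant majorant. It shows that the oscillation of $\|\rho_i(\cdot,z+a)\|^4$ over $\mathscr X$ is $O(N\delta^{1-h})=O(1/N)$. Hence for large $N$ we have $\|\rho_i(\cdot,z+a)\|\le2\theta$ throughout the class containing $x$.

Now condition on $b$ and $A$, and apply Proposition 2 to the functions

$$g(t,y)=(H_k-H_k^i)(t,y,\tilde q(t)+e)/\langle\tilde c\rangle,\qquad e\in\{0,\pm re_1,\dots,\pm re_n\}.$$

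There are at most $e^{V'N}$ of them, and they satisfy $|g|\le(3m+4)\rho_i$. The remaining part $H_k^i$ is Lipschitz in $y$, with a constant proportional to $\langle q\rangle$. So for $z,z'$ in the class containing $x$,

$$\Big|\int_J[H_k(t,z+a,\tilde q+e)-H_k(t,z'+a,\tilde q+e)]\,dt\Big|\le(C_3\theta\delta^{1-h}+C_4\delta)\langle\tilde c\rangle\Delta\Big(1+\frac{\|z-z'\|}\delta\Big).\tag{10}$$

Here $C_4$ depends on $i$, but $C_3$ depends on neither $i$ nor $\theta$. Choose $\theta$ with $C_3\theta\le\varepsilon/8$. For large $N$, the first factor on the right is then at most $\varepsilon N^{-2}/4$.

Since $\Delta N^{-2}/\delta=1/N$, inequalities (8) and (10) give (a) in cases (I) and (II).

For (b), in all three cases, take $\tilde z$ within $\delta$ of $x$. By (8) and (10), replacing $(\tilde z,\tilde q)$ by $(x,q)$ changes the integral in (9) by at most

$$3n\varepsilon\langle\tilde c\rangle\Delta N^{-2}=\tfrac12\eta r\Delta.$$

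Also $\varepsilon\langle c\rangle N^{-2}\le2\varepsilon r/\kappa\le\eta r$.

*Step 4: assertion (a) in case (III).* Repeat Step 1 with $k'$ in place of $k$. This is possible because $k'\delta=o(N^{-2})$. Apply Proposition 2 directly to the functions $H_{k'}(t,y,\tilde q(t))/\langle\tilde c\rangle$, with a constant majorant. Both this majorant and $V'$ are $O(k')$. We obtain (10) for $H_{k'}$ and $e=0$, with first factor $O(k'^{3/2}\delta^{1-h})$. By (7) this is $o(N^{-2})$, and (a) follows as before. ∎

## 4. Equivalence with the Relaxed Problem

Call a pair $(x,u)$ *locally minimal at $t_0$* if there is $\lambda>0$ such that

$$I_J(x,u)\le I_J(z,w)$$

whenever $J\ni t_0$ has length less than $\lambda$, and $(z,w)$ is a pair on $J$ with $|z-x|<\lambda$ that agrees with $x$ at both ends of $J$.

**Extremality Theorem.** *Under the assumptions of Section 1, almost surely every pair of finite relaxed action on a compact subinterval of $[0,1]$ that is locally minimal at almost every point is extreme.*

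*Proof.* Fix a realization for which Proposition 3 holds for all the maps $(t,y)\mapsto H_k(t,y,\cdot)\in C(R^n)$ and all the null sets in (6). Assume also that Proposition 4 holds for all integer parameters and rational $\eta$.

Let $(x,u)$ be a pair as in the statement, and choose $m$ exceeding $|x|$, $|x+a|+1$, $|b|$ and $|A|$ everywhere. Let $E_j$ be the set of $t$ for which (4) holds with some $w$ satisfying

$$\max_i|w_i|\ge1/j,\qquad|u\pm w|\le j.$$

In case (II) require in addition that

$$\Lambda(t,x+a,v)\le\Lambda(t,x+a,u)+1\quad\text{for }|v-u|\le1/j.\tag{11}$$

In that case the domain of $\Lambda(t,x+a,\cdot)$ is open, so (11) holds for large $j$ at almost every $t$. The sets $E_j$ are measurable by the projection theorem. Suppose the pair is not extreme. Then some $E_j$ has positive measure.

*Step 1: choice of a point and of the constants.* Choose an interior point $t_0$ that is a density point of $E_j$ and a point of local minimality. We may assume that it is a Lebesgue point of $|u|$, of the integrand of $I$, and of all the functions $\rho_i(\cdot,x+a)^4$, for all $i$ and $k$. In case (III) we may assume the same for the summable function $|u|^s$. By (6) and Proposition 3(a), we may also assume that $\rho_i(t_0,x(t_0)+a(t_0))\to0$ for every $k$.

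Let $J=[t_1,t_2]$ be a block containing $t_0$, with $N$ large. Then $|E_j\cap J|\ge\Delta/2$. Since $\Lambda(t,y,v)-b\cdot v\ge-H(t,y,b)$, there is $C_0$, independent of $N$, such that

$$I_J(x,u)-I_J(z,w)\le C_0\Delta\tag{12}$$

for all pairs with $|z+a|\le m$.

Choose the remaining constants in this order.

1. In case (II), take $R$ with $(R-1-m)/j-1>2(C_0+1)$.
2. Take $k\ge\max\{j,k(m)\}$. For $|y|\le m$, require $H_k=H$ for all $q$ in case (I), and for $|q|\le2R+1+m$ in case (II).
3. Take $V\ge(1+m)(|u(t_0)|+1)$ and $\eta=1/(8j)$.
4. Take $\varepsilon,\theta$ from Proposition 4, and then $i$ with $\rho_i(t_0,x(t_0)+a(t_0))<\theta$.

For all large $N$, the restriction of $x$ to $J$ satisfies the hypotheses of Proposition 4.

*Step 2: a competitor and a multiplier.* Consider the triples $(w,c,\psi)$ in which $(c,\psi)$ is a multiplier and $w$ is measurable on $J$ with $|w|\le k'$. They form a compact convex set when $w$ carries the weak topology of $L^2$ and $\psi$ the norm topology of $L^1$. For such a triple put

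$$z(t)=x(t_1)+\int_{t_1}^t(w+Aw)\,d\tau.$$

Assign to the triple the set of all $(w',c',\psi')$ such that

- $w'(t)\in\partial_qH_{k'}(t,z+a,q)$ almost everywhere;
- $c'$ maximizes $c'\cdot(x(t_2)-z(t_2))$ over the ball of radius $R$;
- $\psi'$ maximizes $\int_J\psi'\cdot(\dot x-\dot z)\,dt$ over its class.

These sets are convex, and they are nonempty by measurable selection and compactness. The first condition says that

$$\int_E[H_{k'}(t,z+a,q+e)-H_{k'}(t,z+a,q)-e\cdot w']\,dt\ge0$$

for all measurable $E\subset J$ and all rational vectors $e$. This is a closed condition by Proposition 3(b). The other two conditions are closed because the functions maximized are jointly continuous.

The Kakutani–Fan–Glicksberg theorem gives a fixed point $(w,c,\psi)$. Since $k'\Delta\to0$, we have $\max|z-x|\to0$ as $N\to\infty$. In particular $|z+a|\le m$ for large $N$.

We have $c\cdot(x(t_2)-z(t_2))\ge0$. Compare $\psi$ with the functions $(\varepsilon/N)e\,1_{[t_1,t]}$, where $|e|=1$. This gives

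$$\int_Jp\cdot(\dot x-\dot z)\,dt\ge\frac{\varepsilon\langle c\rangle}N\max_J|x-z|.\tag{13}$$

*Step 3: the gap in Fenchel's inequality is small.* Put

$$\Gamma(t)=H_{k'}(t,x+a,q)-q\cdot u+\Lambda(t,x+a,u).$$

By the choice of $w$, we have $\Lambda(t,z+a,w)=q\cdot w-H_{k'}(t,z+a,q)$. Also $(q-b)\cdot u=p\cdot\dot x$ and $(q-b)\cdot w=p\cdot\dot z$. Hence

$$I_J(x,u)-I_J(z,w)=\int_J\big[\Gamma+p\cdot(\dot x-\dot z)+H_{k'}(t,z+a,q)-H_{k'}(t,x+a,q)\big]\,dt.$$

By (13) and Proposition 4(a),

$$\int_J\Gamma\,dt\le I_J(x,u)-I_J(z,w)+\varepsilon\langle c\rangle\Delta N^{-2}.\tag{14}$$

In cases (I) and (II), $\Gamma\ge0$, because $H_k=H$ at the points concerned. In case (III), $\Gamma\ge0$ where $|u|\le k'$. Elsewhere we use $H_{k'}\ge H_k\ge-k\langle q\rangle$ and (3) to get $\Gamma\ge-C_5\langle c\rangle|u|$, with $C_5$ independent of $N$. By (7),

$$\int_{J\cap\{|u|>k'\}}|u|\,dt\le k'^{\,1-s}\int_J|u|^s\,dt=o(\Delta N^{-2}).$$

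So in all cases, for large $N$,

$$\int_J\Gamma^-dt\le\varepsilon\langle c\rangle\Delta N^{-2}.\tag{15}$$

We next show that

$$I_J(x,u)-I_J(z,w)\le\varepsilon\langle c\rangle\Delta N^{-2}.\tag{16}$$

If $z(t_2)=x(t_2)$, this follows from local minimality. Otherwise $|c|=R$. In cases (I) and (III) we have $R=N^3$, so (16) follows from (12) for large $N$.

In case (II), $|c|=R$ is impossible. It would give $|q|\ge R-1-m$ for large $N$, and (11) gives $\Gamma\ge|q|/j-1$ on $E_j$. Then $\int_J\Gamma\,dt>(C_0+1)\Delta$, contrary to (12) and (14).

Combining (14), (15) and (16), with $r$ as in Proposition 4(b), we get

$$\int_J\Gamma^+dt\le3\varepsilon\langle c\rangle\Delta N^{-2}\le3\eta r\Delta.\tag{17}$$

*Step 4: the contradiction.* Let $t\in E_j\cap J$, and let $\bar w$ be a vector as in the definition of $E_j$. Choose a signed coordinate vector $e$ with $e\cdot\bar w\ge1/j$. Suppressing the arguments $(t,x+a)$, we have

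$$H_k(q\pm re)\ge(q\pm re)\cdot(u\pm\bar w)-\Lambda(u\pm\bar w).$$

Add the two inequalities, and use (4) and $H_k\le H_{k'}$. The second differences in the other coordinates are nonnegative, so

$$D_rH_k(q)\ge2r/j-2\Gamma(t).$$

Integrate over $E_j\cap J$. Since $D_rH_k\ge0$ everywhere, (17) and Proposition 4(b) give $r\Delta/j\le7\eta r\Delta$. This contradicts $\eta=1/(8j)$. ∎

Write $I=I_{[0,1]}$. The *relaxed problem* is to minimize $I(x,u)+l(x(0),x(1))$ over the admissible pairs.

**Equivalence Theorem.** *Under the assumptions of Section 1, the following holds almost surely. For every admissible pair $(x,u)$ with $I(x,u)<+\infty$ and every $\lambda>0$, there is an extreme admissible pair $(z,w)$ with*

$$z(0)=x(0),\qquad z(1)=x(1),\qquad\max|z-x|\le\lambda,$$

$$\int_0^1[L(t,z+a,w)-b\cdot w]\,dt\le I(x,u).$$

*In particular, $(P)$ and the relaxed problem have the same infimum for every $l$.*

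*Proof.* The sets $S_m=S\cap\{|y|\le m\}$ have null boundaries. By Proposition 3(a), almost surely no path $(t,z+a)$ with $z$ absolutely continuous spends positive time in any of these boundaries.

Take $m$ such that $S_m$ contains the graph of $x+a$, and partition $[0,1]$ into finitely many intervals $J$. On each, minimize $I_J$ among the pairs $(z,w)$ that agree with $x$ at both ends and satisfy $(t,z+a)\in S_m$. A minimizer exists by the Semicontinuity Theorem. It is locally minimal wherever $(t,z+a)$ is interior to $S_m$, hence almost everywhere. It is therefore extreme.

Join these minimizers. The resulting pair has $I(z,w)\le I(x,u)$, and (5) gives the stated inequality. By (3), the arcs $z$ obtained from all partitions are equicontinuous. They agree with $x$ at the points of division, so they converge uniformly to $x$ as the mesh tends to zero. ∎

## 5. Existence of Solutions

**Existence Theorem 1.** *Under the assumptions of Section 1, the following holds almost surely, simultaneously for all lower semicontinuous $l:R^n\times R^n\to R\cup\{+\infty\}$. Suppose the infimum in $(P)$ is not $+\infty$, and let $(x_k,u_k)$ be a minimizing sequence with $\max|x_k|$ bounded. Then $(P)$ has a solution $(x,u)$ such that, along a subsequence,*

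$$\max|x_k-x|+\int_0^1(|\dot x_k-\dot x|+|u_k-u|)\,dt\to0.$$

*Proof.* The function $l$ is bounded below on bounded sets, so $I(x_k,u_k)$ is bounded above. The Semicontinuity Theorem gives a limit pair $(x,u)$. It is admissible because $S$ is closed, and

$$I(x,u)+l(x(0),x(1))\le\inf\Psi.$$

By the Equivalence Theorem, equality holds and $(x,u)$ solves the relaxed problem. It is then locally minimal wherever $(t,x+a)$ is interior to $S$, which is almost everywhere. So it is extreme, and by (5) it solves $(P)$.

Finally, lower semicontinuity of $l$ gives $\limsup I(x_k,u_k)\le I(x,u)$. Strong convergence follows from the last part of the Semicontinuity Theorem. ∎

Boundedness of minimizing sequences follows from growth conditions of the kind used in [1].

**Existence Theorem 2.** *In addition to the assumptions of Section 1, suppose that*

$$H(t,y,q)\le\phi(|q|)+C|y|\langle q\rangle,$$

*where $\phi$ is finite, convex and nondecreasing. Then almost surely $(P)$ has a solution for every lower semicontinuous $l$ such that the infimum is not $+\infty$ and*

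$$l(x_0,x_1)\ge l_0(x_0)-C'|x_1|,$$

*where $C'$ is a constant, $l_0$ is bounded below, and $l_0(x_0)/|x_0|\to+\infty$ as $|x_0|\to\infty$.*

*Proof.* Let $m$ bound $|a|$, $|b|$ and $|A|$. For any pair and any $p$,

$$p\cdot\dot x-[L(t,x+a,u)-b\cdot u]\le\phi((1+m)|p|+m)+C(1+m)(|x|+m)\langle p\rangle.$$

Call the right side $\bar H(x,p)$, and let $\bar L$ be its conjugate in $p$. Then

$$\Psi(x,u)\ge\int_0^1\bar L(x,\dot x)\,dt+l(x(0),x(1)).$$

The function $\bar H$ is continuous, convex in $p$, and of the form $\mu(p)+\text{const}\cdot|x|\langle p\rangle$. For such $\bar H$ and $l$, the functional on the right has level sets that are compact in the uniform norm [1, Proposition 4 and Existence Theorem 2]. Minimizing sequences of $(P)$ are therefore bounded, and Existence Theorem 1 applies. ∎

The following is a nonlinear counterpart of Neustadt's theorem [3]. Without the perturbation it fails even for the system $\dot x_1=\pm1$, $\dot x_2=\sin^2x_1$.

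**Corollary (Bang-Bang Principle).** *Let $F(t,y)\subset R^n$ be nonempty and compact, with $\mathscr L\times\mathscr B$-measurable graph, and suppose $|v|\le C\langle y\rangle$ for $v\in F(t,y)$. Let $h\le\frac12$ and $\sigma_a,\sigma_A>0$. Almost surely, every solution of*

$$\dot x=u+Au,\qquad u\in\operatorname{co}F(t,x+a),$$

*is a uniform limit of solutions that have the same two endpoints and for which $u(t)$ is an extreme point of $\operatorname{co}F(t,x+a)$ almost everywhere. The set attainable at time $1$ from any compact set, using $u\in F(t,x+a)$, is compact and equals that of the convexified system.*

*Proof.* Apply the Equivalence Theorem in case (I), with $L$ the indicator of $F$, no state constraint, and an auxiliary independent $b$. Extreme pairs are exactly those using extreme points of $\operatorname{co}F$, and these points belong to $F$. The attainable set of the convexified system is bounded by Gronwall's lemma and closed by the Semicontinuity Theorem. ∎

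*Remark 1.* Suppose only that $|H|\le\phi_m(t)$ for $|y|,|q|\le m$, with each $\phi_m$ summable. Choose a positive $\phi$ with integral $1$ that dominates a positive multiple of each $\phi_m$. In the time variable $\tau(t)=\int_0^t\phi$, the Hamiltonian becomes $H/\phi$, which is bounded on bounded sets. The results then apply with the noise run on the clock $\tau$, provided the transformed Lagrangian falls under (I), (II) or (III). Condition (II) is unaffected by this change.

*Remark 2.* The shift $a$ cannot be omitted, even for continuous Lagrangians. Take $n=1$, $a=A=0$, zero boundary values, and

$$L=(v^2-1)^2+|y|^\alpha,\qquad0<\alpha<h.$$

Extend $b$ as a constant for $t\ge1$, and let $\kappa$ be its $\alpha$-Hölder constant. Let $b_r(t)$ be the mean of $b$ over $[t,t+r]$, and put $U(t,y)=\int_0^yb_{|r|}(t)\,dr$. Then

$$|b-U_y|\le\kappa\min\{|y|,1\}^\alpha,\qquad|U_t|\le\kappa|y|^\alpha/\alpha.$$

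The function $U(t,x(t))$ vanishes at both ends, and $|v|\le2+(v^2-1)^2$. Hence

$$\Big|\int_0^1b\dot x\,dt\Big|=\Big|\int_0^1[(b-U_y)\dot x-U_t]\,dt\Big|\le\kappa\Big(2+\frac1\alpha\Big)\int_0^1L(x,\dot x)\,dt.$$

With positive probability $\kappa(2+1/\alpha)<1$, and then every arc has positive cost. Sawtooth arcs have costs tending to zero, so there is no solution.

We do not know whether existence persists with the shift $a$ alone, that is, when $\sigma_b=\sigma_A=0$.

## References

1. R. T. Rockafellar, Existence theorems for general control problems of Bolza and Lagrange, *Advances in Math.* **15** (1975), 312–333.
2. L. Cesari, "Optimization: Theory and Applications," Springer, New York, 1983.
3. L. W. Neustadt, The existence of optimal controls in the absence of convexity conditions, *J. Math. Anal. Appl.* **7** (1963), 110–117.
4. A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** (1990), 97–106.
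5. A. Bressan and B. Piccoli, A Baire category approach to the bang-bang property, *J. Differential Equations* **116** (1995), 318–337.
6. A. D. Ioffe and A. J. Zaslavski, Variational principles and well-posedness in optimization and calculus of variations, *SIAM J. Control Optim.* **38** (2000), 566–581.
7. A. J. Zaslavski, Generic well-posedness of optimal control problems without convexity assumptions, *SIAM J. Control Optim.* **39** (2000), 250–280.
8. H. Belcheva and N. Zlateva, Perturbation method for non-convex variational problems, arXiv:2606.09053.
9. M. H. A. Davis, On the existence of optimal policies in stochastic control, *SIAM J. Control* **11** (1973), 587–594.
10. J. Diehl, P. Friz, and P. Gassiat, Stochastic control with rough paths, *Appl. Math. Optim.* **75** (2017), 285–315.
11. P. Chakraborty, H. Honnappa, and S. Tindel, Pathwise relaxed optimal control of rough differential equations, arXiv:2402.17900.
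12. A. Bressan, Extremal solutions of differential inclusions via Baire category: A dual approach, *J. Differential Equations* **255** (2013), 2392–2399.
13. A. Bressan and V. Staicu, Random extremal solutions of differential inclusions, *NoDEA Nonlinear Differential Equations Appl.* **23** (2016).
14. A. M. Davie, Uniqueness of solutions of stochastic differential equations, *Int. Math. Res. Not.* (2007); arXiv:0709.4147.
15. R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, *Stochastic Process. Appl.* **126** (2016), 2323–2366.
16. A. V. Shaposhnikov, Some remarks on Davie's uniqueness theorem, *Proc. Edinburgh Math. Soc.* **59** (2016); arXiv:1401.5455.
17. A. W. van der Vaart and J. A. Wellner, "Weak Convergence and Empirical Processes," Springer, New York, 1996.
18. H. Föllmer, P. Protter, and A. N. Shiryaev, Quadratic covariation and an extension of Itô's formula, *Bernoulli* **1** (1995), 149–169.
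19. R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer, Berlin, 1998.
20. A. Visintin, Strong convergence results related to strict convexity, *Comm. Partial Differential Equations* **9** (1984), 439–466.
21. B. B. Mandelbrot and J. W. Van Ness, Fractional Brownian motions, fractional noises and applications, *SIAM Rev.* **10** (1968), 422–437.
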